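# Trace reconstruction with constant deletion probability by subsequence tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short combinatorial proof of the main theorem of Holenstein, Mitzenmacher, Panigrahy, and Wieder on *trace reconstruction*. A *trace* of a binary string is what remains after each bit is deleted independently with probability $\delta$. The theorem says that when $\delta$ is below an absolute constant, a uniformly random string of length $n$ can be recovered with high probability from $\mathrm{poly}(n)$ traces in $\mathrm{poly}(n)$ time.

Our algorithm estimates no probabilities and is not told $\delta$. It copies each bit from a single trace, which it selects by subsequence tests, and the only probabilistic tool in the analysis is the union bound. The proof applies to every string that the original theorem covers. It shows that $n^{O(\delta)}\log n$ traces suffice whenever $\delta\le 1/1000$.

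## 1 Introduction

An unknown binary string $X=x_1x_2\dots x_n$ is sent $m$ times through a *deletion channel*, which deletes each bit independently with probability $\delta$. From $n$ and the $m$ independent outputs, called *traces*, we want to recover $X$ exactly.

Holenstein, Mitzenmacher, Panigrahy, and Wieder [5, Theorem 2.5 and Corollary 2.7] proved that for every $\delta$ below a small constant this can be done with probability $1-o(1)$, with time and traces bounded by a polynomial that does not depend on $\delta$. Their algorithm works for every string that is $100\log n$-*substring unique* (Definition 2.1 below), and all but an $n^{-48}$ fraction of strings have this property.

We prove the same statements from scratch, for all $\delta\le 1/1000$. We need just two facts about the channel: no trace loses many bits from a short interval, and each short interval survives intact in some trace. Given these, reconstruction is a deterministic matter. The number of traces required is $O(n^{440\delta}\log n)$.

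### 1.1 Background and previous work

Batu, Kannan, Khanna, and McGregor [1] reconstructed a random string from $O(\log n)$ traces when $\delta=O(1/\log n)$. Our bound gives this result as a special case. Kannan and McGregor [6] introduced *anchors*, which are substrings used to align traces.

The proof in [5] places an anchor well before the next unknown bit. It estimates the frequency of ones at a chosen offset after the anchor and compares this frequency with a threshold. That requires binomial estimates for the influence of each bit, an approximation to the distribution of the anchor's position, and a separate statistical algorithm for the first bits.

The simplest later route we know of is that of Chen, De, Lee, Servedio, and Sinha [3]. They determine how often each word of length $O(\log n)$ occurs in $X$ and then assemble $X$ from these words. Mazooji and Shomorony [7] shortened the counting step for $\delta<1/2$, and Rubinstein [12] gave a simple Monte Carlo method for such counts. Even in these forms, one must invert the channel by an alternating sum that depends on $\delta$, bound the resulting estimator, evaluate it efficiently, and apply a concentration inequality. The proof below has none of these steps.

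These later methods do handle larger $\delta$ than ours, and [3] allows every constant $\delta<1$. More elaborate alignment arguments reduce the number of traces to $n^{o(1)}$ [10, 4, 11]. We do not reprove those strengthenings. For worst case strings, Burudgunte, Valiant, and Wang [2] give a quasipolynomial upper bound, and a recent preprint [9] announces a superpolynomial lower bound.

We take from [5] the notion of substring uniqueness, its use for locating an anchor in a trace with few deletions, and the argument that random strings have the property (Lemma 2.6). The idea of preferring an extreme observation to an average appears in the Maximal Runs algorithm of [8], for strings with a fixed number of runs. What is new here, as far as we know, is the covering rule of Section 2.2, which replaces the entire statistical part of [5].

## 2 A combinatorial algorithm for random $X$ and small $\delta$

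### 2.1 Intuition

Suppose $x_1,\dots,x_{i-1}$ are known. Use the last few of these bits as an anchor, find the anchor in the traces, and call whatever follows it a *tail*. It is tempting to let the tails vote on $x_i$, but as observed in [5], the vote can go wrong. If $x_i$ is the last zero of a long run, then deleting any one bit of the run produces a tail that starts with a one.

So we compare the tails instead of counting them. Each tail reads through $x_ix_{i+1}\dots$, skipping a few bits. A tail that skips nothing contains the beginning of every other tail as a subsequence of its own, slightly longer, beginning. A tail that skips $x_i$ cannot do this. If it contained the beginning of a tail that skips nothing, then a long substring of $X$ would fit into a slightly longer substring starting further to the right, and this does not happen in a random string. One intact tail is therefore enough to expose all the tails that start with the wrong bit, however many there are.

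### 2.2 A deterministic algorithm

Logarithms are to base 2. Throughout, we set
$$w=\lfloor 100\log n\rfloor,\qquad \ell=\lfloor 1.1w\rfloor,\qquad d=\lfloor w/20\rfloor,$$
so that $w+2d\le\ell$, and we take $n$ large enough that $n\ge 2\ell$. We write $X(a:b)$ for $x_ax_{a+1}\dots x_{b-1}$.

**Definition 2.1** ([5]). *The string $X$ is* $w$-substring unique *if, whenever $X(a:a+w)$ is a subsequence of $X(b:b+\ell)$, we have $b\le a$ and $a+w\le b+\ell$.*

We impose this condition only when both substrings lie entirely inside $X$, which is the weakest reading of the definition in [5].

**Definition 2.2.** *A collection of traces is* good *if for every interval of at most $2\ell$ positions of $X$,*

- (A) *each trace has at most $d$ deletions in the interval, and*
- (B) *some trace has no deletion in the interval.*

**Theorem 2.3.** *There is a deterministic polynomial time algorithm that recovers any $w$-substring unique string from any good collection of its traces.*

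At step $i$ the algorithm knows $x_1,\dots,x_{i-1}$, and it forms *tails* as follows.

- If $i\le\ell+1$, each trace gives a tail by dropping its first $i-1$ bits.
- If $i>\ell+1$, each occurrence of the *anchor* $X(i-w:i)$ as consecutive bits of a trace gives a tail, namely the rest of that trace.

A tail $T$ *covers* a tail $S$ if the first $w$ bits of $S$ form a subsequence of the first $w+d$ bits of $T$.

> **Algorithm.** For $i=1,\dots,n-\ell$, find a tail that covers every tail, and take its first bit as $x_i$. At step $i=n-\ell+1$, take a longest tail as the last $\ell$ bits of $X$.

If a required tail does not exist, the algorithm gives up. There are at most $mn$ tails at each step, and a greedy scan tests covering in $O(w)$ time, so the running time is polynomial in $m$ and $n$.

The next lemma says that the tails behave like good traces of the unknown part of $X$.

**Lemma 2.4.** *Let $X$ be $w$-substring unique, let the traces be good, and let $i\le n-\ell+1$. Then every tail at step $i$ arises from $X(i:n+1)$ by deletions, at most $d$ of which fall in $X(i:i+\ell)$. Moreover, some tail begins with $X(i:i+\ell)$.*

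*Proof.* If $i\le\ell+1$, the $i-1$ dropped bits include all the survivors of $X(1:i)$. By (A), at least $i-1+\ell-d$ bits of $X(1:i+\ell)$ survive, so at least $\ell-d$ of them are in the tail. Applying (B) to the same interval gives the last claim.

Now let $i>\ell+1$. Consider an occurrence of the anchor whose first and last bits come from positions $p$ and $q$ of $X$. We have $q<p+\ell$, since otherwise $X(p:p+\ell)$ would have fewer than $w$ survivors, contrary to (A). The anchor is thus a subsequence of the length $\ell$ substring of $X$ starting at $\min(p,n-\ell+1)$, and also of the one ending at $\max(q,\ell)$. Substring uniqueness gives $\min(p,n-\ell+1)\le i-w$ and $\max(q,\ell)\ge i-1$. For our range of $i$, this means
$$p\le i-w\qquad\text{and}\qquad q\ge i-1 .$$

By the second inequality, the tail comes from $X(i:n+1)$. By (A), at least $w+\ell-d$ bits of $X(i-w:i+\ell)$ survive. By the first inequality, none of these precedes the occurrence. At most $w$ belong to it, so at least $\ell-d$ are in the tail. Again, applying (B) to the same interval gives the last claim. □

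*Proof of Theorem 2.3.* Suppose that $i\le n-\ell$ and that $x_1,\dots,x_{i-1}$ have been found correctly. By Lemma 2.4, for each $k\le w+d$, every tail has at least $k$ bits and its first $k$ bits come from $X(i:i+k+d)$. Let $T^*$ be a tail that begins with $X(i:i+\ell)$. The case $k=w$ shows that $T^*$ covers every tail, so the algorithm does select some tail $T$.

This $T$ covers $T^*$, so $X(i:i+w)$ is a subsequence of the first $w+d$ bits of $T$. The case $k=w+d$ shows that these bits come from $X(i:i+\ell)$. If the first bit of $T$ differed from $x_i$, then none of them would come from position $i$. But then $X(i:i+w)$ would be a subsequence of $X(i+1:i+1+\ell)$, contradicting substring uniqueness. Hence $x_i$ is found correctly.

At step $i=n-\ell+1$, Lemma 2.4 says that every tail is a subsequence of $X(i:n+1)$ and that one tail equals it. So the longest tail is correct. □

### 2.3 Random traces, random $X$

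It remains to check that the two hypotheses of Theorem 2.3 usually hold. We start with the traces.

**Theorem 2.5.** *Let $\delta\le 1/1000$ and $2n^{440\delta}\ln n\le m\le n$. For every $w$-substring unique string $X$ of length $n$, the algorithm recovers $X$ from $m$ independent traces in polynomial time, with probability at least $1-2/n$.*

In particular, for large $n$ the single choice $m=n$ works for all $\delta\le 1/1000$.

*Proof.* By Theorem 2.3 it is enough that the traces be good. It suffices to check intervals of length exactly $2\ell$, and there are at most $n$ of these.

Since $d+1\ge(w+1)/20>5\log n$, a given trace has more than $d$ deletions in a given interval with probability at most
$$\binom{2\ell}{d+1}\delta^{d+1}\le\Big(\frac{2e\ell\delta}{d+1}\Big)^{d+1}\le(44e\delta)^{d+1}\le 8^{-5\log n}=n^{-15}.$$
So (A) fails with probability at most $mn\cdot n^{-15}\le 1/n$.

A given trace keeps a given interval intact with probability $(1-\delta)^{2\ell}\ge 4^{-2\ell\delta}\ge n^{-440\delta}$. So (B) fails with probability at most $n\exp(-mn^{-440\delta})\le 1/n$. □

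For the string itself we follow the argument of [5].

**Lemma 2.6.** *A uniformly random string of length $n$ is $w$-substring unique with probability at least $1-n^{-48}$.*

*Proof.* Fix $a$ and $b$ with $b>a$ or $a+w>b+\ell$, and fix positions $b\le j_0<\dots<j_{w-1}<b+\ell$. We claim that the equalities $x_{j_t}=x_{a+t}$, for $0\le t<w$, all hold with probability $2^{-w}$. If $b>a$, then $j_t>a+t$ for every $t$. When the bits are revealed from left to right, each $x_{j_t}$ is therefore a fresh bit that must match a known one. If $a+w>b+\ell$, then $j_t<a+t$ for every $t$, and we reveal the bits from right to left instead.

By the binomial theorem $\binom{\ell}{w}(0.1)^{\ell-w}\le 1.1^{\ell}$, so the number of choices of positions is $\binom{\ell}{w}\le(10^{0.1}\cdot 1.1^{1.1})^w\le 1.4^w$. Hence uniqueness fails with probability at most $n^2(0.7)^w$. This is at most $n^{-48}$, because $w\ge 99\log n$ and $0.7^{99}<2^{-50}$. □

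**Corollary 2.7.** *There is a polynomial time algorithm that, for all large $n$ and all $\delta\le 1/1000$, recovers each of a $1-n^{-48}$ fraction of the strings of length $n$ from $n$ independent traces with probability at least $1-2/n$. In particular, it recovers a uniformly random string with probability $1-o(1)$.*

*Proof.* Combine Theorem 2.5 and Lemma 2.6. □

## 3 Conclusion

For small constant $\delta$, the property that locates an anchor also identifies the bit that follows it, so no estimation is needed. Theorem 2.3 makes no use of independence, and it holds even when an adversary chooses the deletions subject to (A) and (B).

We have not optimized the constant $1/1000$. However, a typical word of length $w$ is a subsequence of a random word only slightly longer than $2w$, so large deletion probabilities call for a different test. It would be interesting to find an equally simple rule that works for every $\delta<1$, or one that also tolerates insertions.
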